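# Denoising diffusion with a projection denoiser samples majorizing and doubling measures

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptivity of the denoising diffusion probabilistic model (DDPM) to low-dimensional data is often explained by saying that its denoiser behaves like a projection onto the data support. We ask what the DDPM samples when the denoiser *is* this projection, so that the algorithm knows only the support. The output turns out to cover the support optimally, up to universal constants, in two classical senses.

First, it is a majorizing measure in the sense of Fernique and Talagrand. This holds for every compact support if the number of steps is random. For a convex support of dimension $k$, it holds after any fixed number $N\ge\log_2k$ of steps, and order $\log k$ steps are necessary. Second, on a support of doubling dimension $k$, the limiting output is a doubling measure with constant $2^{O(k)}$.

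Earlier algorithms for such measures process a list or a net of the set. The DDPM needs one projection per step.

## 1 Introduction

A generative model must learn where the data lie and how mass is distributed there. For high-dimensional data with low intrinsic dimension, the first task has a large effect on the dynamics of the sampler. The DDPM of Ho et al. (2020) exploits such structure automatically. Following Li and Yan (2024) and Azangulov et al. (2024), Huang, Wei and Chen (2024) and Potaptchik et al. (2024) proved that its iteration complexity is nearly linear in the intrinsic dimension. Wainwright (2026) gives information-theoretic refinements.

Huang, Wei and Chen explain this adaptivity geometrically. The only nonlinear term in the update is the posterior mean, which they describe informally as a projection onto the support. Permenter and Yuan (2024) and Zhang et al. (2026) use the same analogy to study diffusion as an optimization method.

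Taken literally, the analogy defines a sampler that contains no data distribution, only a set. Convergence theory based on accurate scores does not identify its output. This leads to our question:

> *Which distribution does the DDPM generate when its denoiser is the nearest-point projection onto a set?*

One might expect the uniform distribution, which Li et al. (2025) obtain on manifolds from a tempered Langevin scheme. We show that the DDPM can be very far from uniform, and that it covers the set much better than the uniform distribution does.

**Main contributions.** Let $\mathcal X$ be a compact set of diameter $D$ containing the origin, and let $\Pi$ be the projection onto $\mathcal X$. When each step halves the noise level, the sampler is a rescaling of
$$
V_0=DZ_{-1},\qquad V_{n+1}=\tfrac14V_n+\tfrac34\Pi(V_n)+\tfrac{\sqrt3}{4}\,2^{-n}DZ_n, \tag{1}
$$
where the $Z_n$ are independent standard Gaussian vectors. It outputs $\Pi(V_N)$. We prove the following.

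- If $N$ is geometrically distributed, the output law $\omega$ satisfies
$$
\sup_{x\in\mathcal X}\int_0^D\sqrt{\log\frac1{\omega(B(x,r))}}\,dr\le 14\,\mathbb E\max_{y\in\mathcal X}\langle y,Z\rangle .
$$
The existence of a measure with this property, for some universal constant, is the majorizing measure theorem of Talagrand (1987).
- If $\mathcal X$ is convex and $k$-dimensional, the same bound holds with another constant for every fixed $N\ge\log_2k$. No schedule achieves this with $o(\log k)$ steps for all convex sets of dimension at most $k$.
- If $\mathcal X$ has doubling dimension $k$, the limiting law satisfies $\omega(B(x,2r))\le2^{O(k)}\omega(B(x,r))$ at all points and scales. The existence of doubling measures is a theorem of Vol'berg and Konyagin (1987).

The recursion (1) does not use $k$, and none of these bounds depends on the ambient dimension.

**The work of Zadik (2026).** Zadik gave a short Bayesian proof of Talagrand's theorem. It starts from an identity expressing the Gaussian width as the integrated risk of least squares. We use this identity (Lemma 1) and claim no credit for it. His proof goes on to compare least squares with a Bayes estimator. We instead insert the risk into the variational bound of the DDPM, which produces an explicit measure and a way to sample it.

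**Notation.** We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $Z$ for a standard Gaussian vector in $\mathbb R^d$. The Gaussian width of a bounded set is $w(S)=\mathbb E\sup_{y\in S}\langle y,Z\rangle$. The letters $c,C$ denote positive universal constants whose values may change, and $f\lesssim g$ means $f\le Cg$.

## 2 Preliminaries

Throughout, $\mathcal X\subset\mathbb R^d$ is compact, has diameter $D>0$, and is translated so that $0\in\mathcal X$. We abbreviate $w=w(\mathcal X)$. Considering two points at distance $D$ gives
$$
D\le\sqrt{2\pi}\,w. \tag{2}
$$
We fix a Borel map $\Pi$ sending each point of $\mathbb R^d$ to a nearest point of $\mathcal X$. Ties may be broken in any measurable way.

**The DDPM sampler.** Given $0<\bar\alpha_0<\bar\alpha_1<\cdots<1$ and $\alpha_n=\bar\alpha_n/\bar\alpha_{n+1}$, the update is
$$
Y_{n+1}=\frac{Y_n+(1-\alpha_n)\widehat s_n(Y_n)}{\sqrt{\alpha_n}}+\sqrt{\frac{(1-\alpha_n)(1-\bar\alpha_{n+1})}{1-\bar\alpha_n}}\,Z_n . \tag{3}
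$$
These are the coefficients analyzed by Huang, Wei and Chen. We initialize at $Y_0=\sqrt{1-\bar\alpha_0}\,Z_{-1}$ rather than $Z_{-1}$, so that the initial variance matches the first noise level.

**The projection denoiser.** Substituting $\Pi$ for the posterior mean in Tweedie's formula gives
$$
\widehat s_n(y)=\frac{\sqrt{\bar\alpha_n}\,\Pi(y/\sqrt{\bar\alpha_n})-y}{1-\bar\alpha_n}. \tag{4}
$$
We call (3)–(4) the *projected DDPM*. Its output after $N$ steps is the denoised iterate $\widehat X_N=\Pi(Y_N/\sqrt{\bar\alpha_N})$, whose law we denote by $\omega_N$.

**Schedules.** Put
$$
\gamma_n=\frac{\bar\alpha_n}{1-\bar\alpha_n},\qquad s_n=\sqrt{\gamma_n},\qquad \Delta_n=\gamma_{n+1}-\gamma_n,\qquad \theta_n=\frac{\Delta_n}{\gamma_{n+1}}.
$$
A schedule is *admissible* if $s_0\le1/D$ and $s_{n+1}\le2s_n$ for all $n$. Arbitrarily fine schedules are allowed. The *dyadic* schedule is $s_n=2^n/D$.

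## 3 The projected DDPM as sequential least squares

The following change of variables is the discrete form of the reparameterization in Azangulov et al. (2024) and Huang, Wei and Chen (2024).

**Proposition 1.** *Let $V_n=Y_n/\sqrt{\bar\alpha_n}$ and $U_n=\gamma_nV_n$. Then*
$$
U_0=s_0Z_{-1},\qquad U_{n+1}=U_n+\Delta_n\widehat X_n+\sqrt{\Delta_n}\,Z_n,\qquad \widehat X_n=\Pi(U_n/\gamma_n). \tag{5}
$$
*Moreover,*
$$
\frac{\sqrt{\Delta_n}}2\,|\widehat X_{n+1}-\widehat X_n|^2\le\langle\widehat X_{n+1}-\widehat X_n,Z_n\rangle . \tag{6}
$$

The proof is in Appendix A. For the dyadic schedule, (5) is equivalent to (1). We record two consequences.

- *Interpretation.* Step $n$ creates a noisy observation $\widehat X_n+Z_n/\sqrt{\Delta_n}$ of the current estimate. It then fits a point of $\mathcal X$ to all observations so far by weighted least squares.
- *Convergence.* Let $\mathcal F_n=\sigma(Z_{-1},\dots,Z_{n-1})$. By (6),
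$$
\mathbb E\big[|\widehat X_{n+1}-\widehat X_n|^2\mid\mathcal F_n\big]\le 2w/\sqrt{\Delta_n}. \tag{7}
$$
Under the dyadic schedule, $\widehat X_n$ therefore converges almost surely. We denote the limit by $\widehat X_\infty$ and its law by $\omega_\infty$. Statements with $N=\infty$ refer to this schedule.

## 4 Main results

### 4.1 Assumptions and key quantities

**Majorizing measures.** For a probability measure $\nu$ on $\mathcal X$, define
$$
\mathcal I(\nu,x)=\int_0^D\sqrt{\log\frac1{\nu(B(x,r))}}\,dr,\qquad \mathcal I(\nu)=\sup_{x\in\mathcal X}\mathcal I(\nu,x).
$$
The quantity $1/\nu(B(x,r))$ is the expected number of samples needed to come within $r$ of $x$. Thus $\mathcal I(\nu)$ measures, across all resolutions, how hard it is to generate the worst-covered point.

Fernique (1975) proved that
$$
w\lesssim\mathcal I(\nu)\qquad\text{for every }\nu. \tag{8}
$$
A measure attaining this bound up to a universal constant is called *majorizing*.

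**Low dimensionality.** Our doubling result uses the following condition.

**Assumption 1.** There are $k\ge1$ and $r_*\ge0$ such that $w(\mathcal X\cap B(x,r))\le\sqrt k\,r$ for all $x\in\mathcal X$ and $r\ge r_*$.

It includes the following cases.

- *Subspaces.* Any compact subset of a $k$-dimensional subspace satisfies it with $r_*=0$.
- *Doubling dimension.* Let $k_0$ be the least number such that the intersection of $\mathcal X$ with any ball is covered by $2^{k_0}$ balls of half the radius. Dudley's entropy bound gives Assumption 1 with $k\lesssim k_0$ and $r_*=0$.
- *Entropy at one scale.* Suppose, as in Huang, Wei and Chen, that $M$ balls of radius $\varepsilon_0$ cover $\mathcal X$. The local width is then at most $(r+\varepsilon_0)\sqrt{2\log M}+\varepsilon_0\sqrt d$. The assumption holds with $k\lesssim1+\log M$ and $r_*=\varepsilon_0\sqrt d$.

### 4.2 Coverage guarantees for the projected DDPM

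Our first theorem is proved in Section 5.

**Theorem 1.**

*(a) Let $\mathcal X$ be any compact set. Use the dyadic schedule and stop after an independent geometric number of steps, so that the output law is $\bar\omega=\sum_{n\ge0}2^{-n-1}\omega_n$. Then*
$$
\mathcal I(\bar\omega)\le14\,w .
$$

*(b) Let $\mathcal X$ be convex with affine dimension $k$. For every admissible schedule and every $N$,*
$$
\mathcal I(\omega_N)\lesssim w+k/s_N .
$$
*In particular, under the dyadic schedule, $\mathcal I(\omega_N)\lesssim w$ whenever $\log_2k\le N\le\infty$.*

By (8), no distribution improves on the bound $O(w)$ by more than a constant factor. Every finite centered Gaussian process has the form $(\langle y,Z\rangle)_{y\in\mathcal X}$, so part (a) gives an explicit majorizing measure for all such processes.

**Remark 1.** Part (b) also gives a sampler with a fixed number of steps for nonconvex sets. Run the DDPM on the convex hull, which has the same width, and project the output onto $\mathcal X$. Since $|\Pi(y)-x|\le2|y-x|$ for $x\in\mathcal X$, this at most doubles $\mathcal I$.

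For comparison with the uniform distribution, consider the $\ell_1$ ball in $\mathbb R^d$. The uniform law gives mass at most $2^{-d}$ to a ball of radius $1/2$ around a vertex, so its functional is at least of order $\sqrt d$. The projected DDPM attains order $\sqrt{\log d}$.

The reason is that the sampler adapts to each point separately. For convex $\mathcal X$, let $\mathcal T_x$ be the closed cone generated by $\mathcal X-x$, and let $\Pi_{\mathcal T_x}$ be the projection onto it. Define
$$
k(x)=\max\{1,\ \mathbb E|\Pi_{\mathcal T_x}Z|^2\}.
$$
The expectation is the statistical dimension of the cone (Amelunxen et al., 2014).

**Corollary 1.** *If $\mathcal X$ is convex and the schedule is admissible, then*
$$
\omega_N(B(x,r))\ge\Big(\frac r{2D}\Big)^{Ck(x)}
$$
*for all $x\in\mathcal X$ and all positive $r$ with $10\sqrt{k(x)}/s_N\le r\le D$.*

At a boundary point of the $\ell_1$ ball with $j$ nonzero entries, $k(x)\lesssim j\log(ed/j)$ (Chandrasekaran et al., 2012). The sampler thus favors sparse vectors at all sparsity levels simultaneously.

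The next result requires neither convexity nor random stopping. Its proof is in Appendix B.

**Theorem 2.** *Suppose that Assumption 1 holds, and use the dyadic schedule. Put $\rho_n=\sqrt k\,D2^{-n}$, and let $N\le\infty$ satisfy $\rho_N\ge r_*$. Then*
$$
\omega_N(B(x,2r))\le e^{Ck}\,\omega_N(B(x,r))
$$
*for every $x\in\mathcal X$ and every positive $r\ge C\rho_N$.*

In particular, $\omega_\infty$ has doubling constant $2^{O(k_0)}$ on a set of doubling dimension $k_0$.

This order is optimal for every set. Suppose that $\nu$ has doubling constant $A$. Take a maximal family of points $y_i\in\mathcal X\cap B(z,r)$ at mutual distances greater than $r/2$. The balls $B(y_i,r/4)$ are disjoint, and each $B(y_i,4r)$ contains all of them. There are therefore at most $A^4$ points, and $A\ge2^{k_0/4}$.

The same doubling measure is close to majorizing on any set.

**Corollary 2.** *If Assumption 1 holds with $r_*=0$, then $\mathcal I(\omega_\infty)\lesssim w\sqrt{\log(2k)}$.*

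Finally, the number of steps in Theorem 1(b) cannot be reduced in order, even for Euclidean balls of unknown dimension.

**Theorem 3.** *Let $k\ge2$ be an integer, and let $s_0<\dots<s_N$ be any schedule with $s_0\le1/2$. There is $m\le k$ such that, for the unit ball of $\mathbb R^m$,*
$$
\mathcal I(\omega_N)\gtrsim w\sqrt{\frac{\log k}{N+2}} .
$$

The corollaries and Theorem 3 are proved in Appendix C.

**Comparison with earlier constructions.** Proofs of Talagrand's theorem obtain a measure from recursive partitions or from duality; see Talagrand (1987), van Handel (2018) and Zadik (2026). Ding et al. (2012) approximate the optimal value in time polynomial in the number of points, and Borst et al. (2021) compute a measure in such time. For a convex body, these algorithms require a net, whose size can be exponential in the dimension.

For doubling measures, Har-Peled and Mendel (2006) give an algorithm that takes $2^{O(k_0)}n\log n$ time on $n$ listed points. The construction of Vol'berg and Konyagin controls the asymptotic exponent more precisely than Theorem 2, but it also proceeds through nets.

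To our knowledge, Theorems 1 and 2 give the first samplers for either kind of measure that need only a projection oracle. For a $k$-dimensional convex body, one exact sample from a majorizing measure costs $\lceil\log_2k\rceil+1$ projections.

## 5 Main analysis (Proof of Theorem 1)

Fix $x\in\mathcal X$. We steer the sampler toward $x$ for a while and then release it. Both the cost of steering and the distance reached are controlled by the least-squares risk
$$
\mathcal R(s)=\mathbb E\,|\Pi(x+Z/s)-x|^2 .
$$

**Step 1: Integrating the risk.** The following is the identity used by Zadik (2026). A related variational description of least squares appears in Chatterjee (2014).

**Lemma 1.** *The function $\mathcal R$ is nonincreasing, and $\int_0^\infty\mathcal R(s)\,ds=2w$.*

*Proof.* For fixed $z$, define
$$
\Psi(s)=\max_{u\in\mathcal X-x}\Big\{\langle u,z\rangle-\frac s2|u|^2\Big\}.
$$
For $s>0$, the maximum is attained at $u(s)=\Pi(x+z/s)-x$. The function $\Psi$ is convex and Lipschitz, with subgradient $-|u(s)|^2/2$. Hence $|u(s)|$ is nonincreasing. Since $0\le\Psi(s)\le|z|^2/(2s)$, we have $\int_0^\infty|u(s)|^2ds=2\Psi(0)$. Now take $z=Z$ and average. ∎

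**Step 2: Bounding the cost of steering.** Let $P$ be the path law of (5). Define $Q_n$ by starting from $U_0\sim\mathcal N(\gamma_0x,\gamma_0I)$ and replacing the drift $\Delta_i\widehat X_i$ by $\Delta_ix$ for $i<n$. Later steps are unchanged. We continue to write $\widehat X_i=\Pi(U_i/\gamma_i)$.

Under $Q_n$, the vector $U_i/\gamma_i$ has the law of $x+Z/s_i$ for $i\le n$. The chain rule for KL divergence gives
$$
\mathsf{KL}(Q_n\|P)=\frac{\gamma_0|x|^2}2+\frac12\sum_{i<n}\Delta_i\mathcal R(s_i). \tag{9}
$$
This is the calculation behind the variational bound of Ho et al. (2020) and Kingma et al. (2021).

Define
$$
K(s)=\int_0^{2s}t\,\mathcal R(t/2)\,dt .
$$
Fubini's theorem and Lemma 1 yield
$$
\int_0^\infty\frac{K(s)}{s^2}\,ds=2\int_0^\infty\mathcal R(t/2)\,dt=8w. \tag{10}
$$

Let $n(s)$ be the first index with $s_n\ge s$, when it exists. By admissibility, either $n(s)=0$ or $s_{n(s)}\le2s$. Also, $\Delta_i/2=\int_{s_i}^{s_{i+1}}t\,dt$, and $\mathcal R(s_i)\le\mathcal R(t/2)$ on this interval. Therefore
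$$
\mathsf{KL}(Q_{n(s)}\|P)\le\tfrac12+K(s). \tag{11}
$$

For any probability measure $Q$ and event $E$, data processing gives $\mathsf{KL}(Q\|P)\ge Q(E)\log(1/P(E))-\log2$. In particular,
$$
Q(E)\ge\tfrac12\quad\Longrightarrow\quad\log\frac1{P(E)}\le2\,\mathsf{KL}(Q\|P)+2\log2 . \tag{12}
$$

**Step 3: From small balls to the majorizing integral.**

**Lemma 2.** *Let $L_0\ge0$, and let $r,L$ be nonnegative measurable functions such that*
$$
\log\frac1{\nu(B(x,r(s)))}\le L_0+L(s)\qquad\text{for all }s>0 .
$$
*If the integrals below are finite, then*
$$
\mathcal I(\nu,x)\le D\sqrt{L_0}+\Big(\int_0^\infty r(s)^2\,ds\Big)^{1/2}\Big(\int_0^\infty\frac{L(s)}{s^2}\,ds\Big)^{1/2}.
$$

*Proof.* Put $f(\rho)=\big(\sqrt{\log(1/\nu(B(x,\rho)))}-\sqrt{L_0}\big)_+$. For any $\lambda>0$,
$$
\int_0^\infty f(\rho)\,d\rho=\frac1\lambda\int_0^\infty\!\!\int_0^\infty\rho\,\mathbf 1\{s\rho<\lambda f(\rho)\}\,d\rho\,ds .
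$$
If $\rho\ge r(s)$, then $f(\rho)\le\sqrt{L(s)}$. The indicator therefore vanishes unless $\rho\le\max\{r(s),\lambda\sqrt{L(s)}/s\}$. It follows that
$$
\int_0^\infty f\le\frac1{2\lambda}\int_0^\infty r(s)^2\,ds+\frac\lambda2\int_0^\infty\frac{L(s)}{s^2}\,ds .
$$
Optimize over $\lambda$, and use $\mathcal I(\nu,x)\le D\sqrt{L_0}+\int f$. ∎

We can now prove part (a). Take $n=n(s)$ and $r(s)=\sqrt{2\mathcal R(s)}$. Since $\mathcal R(s_n)\le\mathcal R(s)$, Markov's inequality gives $Q_n(|\widehat X_n-x|\le r(s))\ge1/2$.

The weight $2^{-n-1}$ of $\omega_n$ satisfies $(n+1)\log2\le2\log2+\log_+(sD)$. By (11) and (12), Lemma 2 applies to $\bar\omega$ with
$$
L_0=1+4\log2,\qquad L(s)=2K(s)+\log_+(sD).
$$
Using Lemma 1, (10) and (2), we conclude that
$$
\mathcal I(\bar\omega,x)\le D\sqrt{1+4\log2}+\sqrt{4w(16w+D)}\le14\,w .
$$

**Step 4: Controlling the sampler after its release.** From now on, $\mathcal X$ is convex, so $\Pi$ is $1$-Lipschitz. We must show that the remaining steps do not carry the output far from $x$.

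**Lemma 3.** *For $0<s\le s_N$,*
$$
\mathbb E_{Q_{n(s)}}|\widehat X_N-x|\le g(s):=\sqrt{\mathcal R(s)}+2\int_s^\infty\sqrt{\mathcal R(t/2)}\,\frac{dt}t .
$$
*Moreover, $\int_0^\infty g(s)^2\,ds\lesssim w$.*

*Proof.* Let $n=n(s)$. For $j\ge n$, write $U_j=\gamma_j(x+a_j)+B_j$, where $B_j\sim\mathcal N(0,\gamma_jI)$ is the sum of all Gaussian terms so far. Then $a_n=0$ and
$$
a_{j+1}=(1-\theta_j)a_j+\theta_j(\widehat X_j-x).
$$
Set $e_j=|\Pi(x+B_j/\gamma_j)-x|$, so that $\mathbb Ee_j\le\sqrt{\mathcal R(s_j)}$. The Lipschitz property gives $|\widehat X_j-x|\le|a_j|+e_j$. Hence $|a_{j+1}|\le|a_j|+\theta_je_j$, and
$$
|\widehat X_N-x|\le e_N+\sum_{j=n}^{N-1}\theta_je_j .
$$
The first claim follows from $\theta_j\le\log(\gamma_{j+1}/\gamma_j)=2\int_{s_j}^{s_{j+1}}dt/t$ and the monotonicity of $\mathcal R$. Fatou's lemma covers $N=\infty$.

The second claim follows from Lemma 1 and Hardy's inequality,
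$$
\int_0^\infty\Big(\int_s^\infty f(t)\,\frac{dt}t\Big)^2ds\le4\int_0^\infty f(t)^2\,dt .\qquad∎
$$

Markov's inequality, (11) and (12) now give
$$
\log\frac1{\omega_N(B(x,2g(s)))}\le1+2\log2+2K(s),\qquad 0<s\le s_N. \tag{13}
$$

**Step 5: Resolutions below the last noise level.** This step is needed only for finite $N$.

**Lemma 4.** *For $s>s_N$,*
$$
\log\frac1{\omega_N(B(x,\sqrt{2k}/s))}\le1+2\log2+2K(s)+2k\Big(1+\log\frac s{s_N}\Big).
$$

*Proof.* The map $\Pi$ depends only on the component of its argument in the span of $\mathcal X$. We may therefore assume $d=k$. Put
$$
\epsilon=s_N/s,\qquad W_i=U_i-\gamma_ix,\qquad u_i=\widehat X_i-x .
$$
Under $Q_N$, the sequence $(W_i)$ is a Brownian motion observed at the times $\gamma_i$. Define $Q'$ by changing the law of $W_N$ to $\mathcal N(0,\epsilon^2\gamma_NI)$, while keeping the conditional law of the path given $W_N$. Then $\mathsf{KL}(Q'\|Q_N)\le k\log(1/\epsilon)$.

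Under $Q'$, the sequence $(W_i)$ is a centered Gaussian Markov chain. Its coordinates are independent, each with covariance
$$
\min(\gamma_i,\gamma_j)-(1-\epsilon^2)\gamma_i\gamma_j/\gamma_N .
$$
Write $v_i\le\gamma_i$ for the variance at index $i$. Lemma 1 gives $\mathbb E_{Q'}|u_i|^2\le\mathcal R(s_i)$. Gaussian regression gives
$$
\mathbb E_{Q'}[W_{i+1}-W_i\mid W_0,\dots,W_i]=-\beta_iW_i,\qquad \beta_i=\frac{(1-\epsilon^2)\gamma_i\Delta_i}{\gamma_Nv_i}\ge0 .
$$
Since $|u_i|\le|W_i|/\gamma_i$, we obtain
$$
-\mathbb E_{Q'}\langle u_i,W_{i+1}-W_i\rangle\le\frac{\beta_ikv_i}{\gamma_i}\le\frac{k\Delta_i}{\gamma_N}.
$$

The likelihood ratio between $Q_N$ and $P$ is
$$
\log\frac{dQ_N}{dP}=\frac{\gamma_0|x|^2}2+\langle x,W_0\rangle+\sum_{i<N}\Big(\frac{\Delta_i}2|u_i|^2-\langle u_i,W_{i+1}-W_i\rangle\Big).
$$
Take its expectation under $Q'$, bound the risk terms as in (11), and add $\mathsf{KL}(Q'\|Q_N)$. This yields
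$$
\mathsf{KL}(Q'\|P)\le\tfrac12+K(s)+k+k\log(1/\epsilon).
$$
Finally, $\mathbb E_{Q'}|u_N|^2\le k/s^2$. Markov's inequality and (12) complete the proof. ∎

**Step 6: Combining the estimates.** Apply Lemma 2, using (13) for $s\le s_N$ and Lemma 4 for $s>s_N$. The two integrals satisfy
$$
\int_0^\infty r(s)^2\,ds\le Cw+\frac{2k}{s_N},\qquad \int_0^\infty\frac{L(s)}{s^2}\,ds\le16w+\frac{4k}{s_N}.
$$
Together with (2), these bounds give $\mathcal I(\omega_N,x)\lesssim w+k/s_N$. For the dyadic schedule, $k/s_N=kD2^{-N}\le D$ when $N\ge\log_2k$. This proves part (b). ∎

## 6 Discussion

Replacing the posterior mean by a projection removes all information about the data density. The DDPM then produces a distribution determined by the geometry of the support, with optimal covering properties. The number of steps needed on convex sets is logarithmic in the intrinsic dimension, because the argument uses the discrete chain directly and never compares it with an SDE.

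Several questions remain open. For nonconvex sets, we obtain a majorizing measure by stopping at random or by passing to the convex hull. We have not determined whether the factor $\sqrt{\log(2k)}$ in Corollary 2 can be removed for the unmodified limit. Theorem 2 is proved only for the dyadic schedule, and Theorem 3 concerns the DDPM rather than all algorithms with a projection oracle. Our results count exact projections, which can be expensive for general sets. It would be useful to know how much of the covering property survives with a learned denoiser.

## Appendix A. Proof of Proposition 1

A direct calculation gives $(1-\alpha_n)/(1-\bar\alpha_n)=\theta_n$. Dividing (3) by $\sqrt{\bar\alpha_{n+1}}$ and using (4), we find
$$
V_{n+1}=(1-\theta_n)V_n+\theta_n\Pi(V_n)+\frac{\sqrt{\Delta_n}}{\gamma_{n+1}}Z_n . \tag{14}
$$
Multiplication by $\gamma_{n+1}$ gives (5).

The point $\widehat X_n$ maximizes $G_n(y)=\langle y,U_n\rangle-\gamma_n|y|^2/2$ over $\mathcal X$. Up to a term independent of $y$,
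$$
G_{n+1}(y)=G_n(y)+\sqrt{\Delta_n}\,\langle y-\widehat X_n,Z_n\rangle-\frac{\Delta_n}2|y-\widehat X_n|^2 .
$$
The inequalities $G_{n+1}(\widehat X_{n+1})\ge G_{n+1}(\widehat X_n)$ and $G_n(\widehat X_{n+1})\le G_n(\widehat X_n)$ now imply (6). ∎

## Appendix B. Proof of Theorem 2

We introduce a seminorm that measures how far the state is from $x$ in the directions relevant to $\mathcal X$. Keeping it bounded costs a factor $e^{-O(k)}$ in probability per step. Letting it stay large and still ending near $x$ costs more. Comparing these two estimates gives the doubling inequality.

### B.1 A seminorm adapted to the support

Let $h(t)=\max\{t^{1/2},t^{3/2}\}$ and $q=2^{-1/2}$. For $x\in\mathcal X$ and finite $n$ with $0\le n\le N$, define
$$
\|z\|_{x,n}=\sup_{y\in\mathcal X\setminus\{x\}}\frac{|\langle y-x,z\rangle|}{k\,h\big(\max\{|y-x|,r_*\}/\rho_n\big)} .
$$

**Lemma 5.** *The following hold.*

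*(i) $\|z\|_{x,n}\le|z|/(s_n\sqrt k)$ and $\|z\|_{x,n+1}\le q\|z\|_{x,n}$.*

*(ii) $\mathbb E\|s_nZ\|_{x,n}\le24$ and $\mathbb E\exp\big(\frac k8\|s_nZ\|_{x,n}^2\big)\le e^{Ck}$.*

*(iii) If $y\in\mathcal X$ and $\frac{\gamma_n}2|y-x|^2\le\langle y-x,z\rangle$, then $|y-x|\le\rho_n(1+4\|z\|_{x,n}^2)$.*

*Proof.* Part (i) follows from $h(t)\ge t$, $h(2t)\ge\sqrt2\,h(t)$ and $s_n\rho_n=\sqrt k$.

For (ii), divide $\mathcal X\setminus\{x\}$ into the shells
$$
2^m\le\max\{|y-x|,r_*\}/\rho_n<2^{m+1},\qquad m\in\mathbb Z .
$$
A nonempty shell lies in a ball of radius $2^{m+1}\rho_n>r_*$ about $x$. By Assumption 1, the expected supremum of $|\langle y-x,Z\rangle|$ on this shell is at most $2\sqrt k\,2^{m+1}\rho_n$. Summing over shells,
$$
\mathbb E\|s_nZ\|_{x,n}\le4\sum_{m\in\mathbb Z}2^{-|m|/2}\le24 .
$$
By (i), the map $z\mapsto\|s_nz\|_{x,n}$ is $k^{-1/2}$-Lipschitz. Gaussian concentration gives $\mathbb P(\|s_nZ\|_{x,n}>24+u)\le e^{-ku^2/2}$, which implies the exponential moment bound.

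For (iii), put $t=|y-x|/\rho_n$ and suppose $t\ge1$. Then $|y-x|\ge r_*$, so the hypothesis implies $kt^2/2\le kt^{3/2}\|z\|_{x,n}$. Thus $t\le4\|z\|_{x,n}^2$. ∎

Fix $x\in\mathcal X$ and define
$$
W_n=U_n-\gamma_nx,\qquad F_n=\|W_n\|_{x,n},\qquad b_n=|\widehat X_n-x|/\rho_n,
$$
$$
\xi_n=1+2\|s_nZ_n\|_{x,n}+2\|s_nZ_n\|_{\widehat X_n,n}^2 .
$$
To include the initialization, set $F_{-1}=b_{-1}=0$ and $\xi_{-1}=1+\|s_0Z_{-1}\|_{x,0}$, and let $\mathcal F_{-1}$ be trivial. All sums of the $\xi_m$ below are restricted to $m<N$.

Apply Lemma 5(iii) first to $G_n(\widehat X_n)\ge G_n(x)$, and then to (6) with $\Delta_n=3\gamma_n$. For $n\ge0$, this gives
$$
b_n\le1+4F_n^2,\qquad|\widehat X_{n+1}-\widehat X_n|\le\rho_n\xi_n . \tag{15}
$$
By (5),
$$
W_0=s_0(Z_{-1}-s_0x),\qquad W_{n+1}=W_n+\sqrt3\,s_n(Z_n+v_n), \tag{16}
$$
where $v_n=\sqrt3\,s_n(\widehat X_n-x)$ and $|v_n|^2=3kb_n^2$. Lemma 5(i) then yields
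$$
F_{n+1}\le qF_n+3b_n+\xi_n,\qquad n\ge-1. \tag{17}
$$

Finally, Lemma 5(ii), Cauchy–Schwarz and Jensen's inequality provide universal constants $c_0,C_0>0$ such that
$$
\mathbb E\big[e^{c_0k\lambda\xi_n}\mid\mathcal F_n\big]\le e^{C_0k\lambda},\qquad0\le\lambda\le1 . \tag{18}
$$
In particular, $\mathbb E[\xi_n\mid\mathcal F_n]\le C_0/c_0$.

### B.2 A lower bound on small balls

**Lemma 6.** *There is a universal $C_1$ with the following property. For every $t\ge1$ there is $A(t)\ge1$, depending only on $t$, such that*
$$
\omega_N\big(B(x,A(t)\rho_j)\big)\ge\tfrac12\,e^{-C_1k(t^4+j-i)}\,\mathbb P(F_i\le t)
$$
*for all integers $-1\le i\le j\le N$ with $j\ge0$.*

*Proof.* The set $S=\{z:\|s_nz\|_{x,n}\le48\}$ is symmetric and has Gaussian measure at least $1/2$. For any vector $v$, symmetry gives
$$
\mathbb P(Z+v\in S)=e^{-|v|^2/2}\,\mathbb E\big[\mathbf 1_S(Z)\cosh\langle v,Z\rangle\big]\ge\tfrac12e^{-|v|^2/2}.
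$$
Combining this with (15) and (16), we obtain
$$
\mathbb P(F_{n+1}\le qF_n+60\mid\mathcal F_n)\ge e^{-Ck(1+F_n^4)} .
$$
The same inequality holds for $n=-1$, because $|s_0x|\le1$.

Start from $F_i\le t$ and impose these events for $n=i,\dots,j-1$. Along them, $F_n\le q^{n-i}t+205$. Summing the exponents gives
$$
\mathbb P(F_j\le t+205)\ge e^{-C_1k(t^4+j-i)}\,\mathbb P(F_i\le t).
$$
On the event $\{F_j\le t+205\}$, (15) implies
$$
|\widehat X_N-x|\le\rho_j\big(1+4(t+205)^2\big)+\sum_{m\ge j}\rho_m\xi_m .
$$
Given $\mathcal F_j$, the last sum has expectation at most $C\rho_j$. Markov's inequality proves the lemma. ∎

### B.3 An upper bound on small balls

**Lemma 7.** *There are universal constants $t\ge1$ and $C_2$ such that, for every integer $0\le j\le N$,*
$$
\omega_N(B(x,\rho_j))\le e^{C_2k}\sum_{i=-1}^je^{-(C_1+1)k(j-i)}\,\mathbb P(F_i\le t).
$$

*Proof.* Let $E=\{|\widehat X_N-x|\le\rho_j\}$. Let $E_i$ be the part of $E$ on which $i$ is the last index not exceeding $j$ with $F_i\le t$. Since $F_{-1}=0$, the events $E_{-1},\dots,E_j$ partition $E$.

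On $E$, the second inequality in (15) gives
$$
b_n\le2^{n-j}+\sum_{m\ge n}2^{n-m}\xi_m,\qquad n\le j .
$$
With $\lambda_m=\min\{1,2^{j-1-m}\}$, it follows that
$$
\sum_{n=i}^{j-1}b_n\le1+2\sum_{m\ge i}\lambda_m\xi_m,\qquad \sum_{m\ge i}\lambda_m\le j-i+1 .
$$
Sum (17) over $n=i,\dots,j-1$. On $E_i$, we find
$$
(1-q)\,t\,(j-i)\le(1-q)\sum_{n=i+1}^jF_n\le t+3+7\sum_{m\ge i}\lambda_m\xi_m .
$$
Condition on $\mathcal F_i$, apply the exponential Markov inequality, and iterate (18). The result is
$$
\mathbb P(E_i)\le\mathbb P(F_i\le t)\exp\Big\{C_0k(j-i+1)-\frac{c_0k}7\big[(1-q)t(j-i)-t-3\big]\Big\}.
$$
Choose $t\ge1$ so that $c_0(1-q)t/7\ge C_0+C_1+1$. This is possible because $C_1$ does not depend on $t$. Summing over $i$ completes the proof. ∎

### B.4 Combining the two bounds

Take $t$ from Lemma 7, and put $\ell=\lceil\log_2(4A(t))\rceil$. For $0\le j\le N-\ell$, Lemma 6 at index $j+\ell$ gives
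$$
\mathbb P(F_i\le t)\le2e^{C_1k(t^4+\ell+j-i)}\,\omega_N(B(x,\rho_j/4)).
$$
Insert this into Lemma 7. The remaining series $\sum_{i\le j}e^{-k(j-i)}$ is at most $2$, so
$$
\omega_N(B(x,\rho_j))\le e^{Ck}\,\omega_N(B(x,\rho_j/4)). \tag{19}
$$

Now let $r>0$ satisfy $r\ge2^\ell\rho_N$. Recall that $\rho_0\ge D$, so $B(x,\rho_0)$ has mass one. The theorem is therefore trivial if $r\ge\rho_0$. Otherwise $N>\ell$, and there are two cases.

- If $2r>\rho_0$, apply (19) with $j=0$.
- If $2r\le\rho_0$, choose $j$ with $\rho_{j+1}<2r\le\rho_j$. Then $j\le N-\ell$ and $r>\rho_j/4$, so (19) applies again.

In both cases, $\omega_N(B(x,2r))\le e^{Ck}\omega_N(B(x,r))$. ∎

## Appendix C. Proofs of the remaining results

### C.1 Proof of Corollary 1

For $u=\Pi(x+z)-x$, convexity gives the standard bound $|u|^2\le\langle u,z\rangle\le|u|\,|\Pi_{\mathcal T_x}z|$. Thus
$$
\mathcal R(s)\le\min\{D^2,k(x)/s^2\},\qquad g(s)\le5\sqrt{k(x)}/s .
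$$
Take $s=10\sqrt{k(x)}/r\le s_N$. Then $2g(s)\le r$ and
$$
K(s)\le2k(x)+4k(x)\log(10D/r).
$$
The claim follows from (13). ∎

### C.2 Proof of Corollary 2

After index $n(s)$, the law $Q_{n(s)}$ uses the transitions (5). The increment bounds from (7), (15) and (18) hold conditionally on any state. Summing them gives
$$
\mathbb E_{Q_{n(s)}}|\widehat X_\infty-x|\le\sqrt{\mathcal R(s)}+C\min\Big\{D,\ \sqrt{\frac ws},\ \frac{\sqrt k}s\Big\}.
$$
Let $r(s)$ be twice the right-hand side. Splitting the integral at $w/D^2$ and $k/w$, and using (2), we get
$$
\int_0^\infty r(s)^2\,ds\lesssim w\Big(1+\log_+\frac{kD^2}{w^2}\Big)\lesssim w\log(2k).
$$
By (11) and (12), Lemma 2 applies to $\omega_\infty$ with $L_0=1+2\log2$ and $L=2K$. Equations (10) and (2) finish the proof. ∎

### C.3 Proof of Theorem 3

Put $\Lambda=k^{1/(2N+4)}$. If $\Lambda$ is bounded by a universal constant, the claim follows from (8). We may therefore assume that $\Lambda$ is large.

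At least one of the $N+2$ disjoint intervals $(\Lambda^{2l},\Lambda^{2l+2})$, $0\le l\le N+1$, contains none of $\gamma_0,\dots,\gamma_N$. For such an interval, set $m=\lceil\Lambda^{2l+1}\rceil\le k$. Every $\gamma_j$ is then at most $m/\Lambda$ or at least $m\Lambda/2$.

Let $\mathcal X$ be the unit ball of $\mathbb R^m$. Let $n$ be the last index with $\gamma_n\le m/\Lambda$, which exists because $\gamma_0\le1/4$.

*The sampler reaches the boundary by step $n$.* By (5), $U_n$ is the sum of an $\mathcal N(0,\gamma_nI_m)$ vector and a vector of norm at most $\gamma_n$. The Gaussian small-ball bound $\mathbb P(|Z|\le a\sqrt m)\le(a\sqrt e)^m$ gives
$$
\mathbb P(|V_n|<1)\le\mathbb P(|Z|\le2\sqrt{\gamma_n})\le(4e/\Lambda)^{m/2}.
$$

*Later steps rarely return to the center.* Suppose $n<N$, since otherwise there are no later steps. Put
$$
a_j=|\widehat X_j|=\min\{1,|V_j|\},\qquad \zeta_j=\frac{\sqrt{\Delta_j}}{\gamma_{j+1}}\Big\langle\frac{V_j}{|V_j|},Z_j\Big\rangle .
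$$
Equation (14) gives $|V_{j+1}|\ge a_j+\zeta_j$. The $\zeta_j$ are independent centered Gaussian variables, with total variance
$$
\sum_{j=n}^{N-1}\frac{\Delta_j}{\gamma_{j+1}^2}\le\frac2{\gamma_{n+1}}\le\frac4{m\Lambda}.
$$
If $a_n=1$ and $a_N\le1/2$, take the last index $i$ with $a_i=1$. Then $\sum_{j=i}^{N-1}\zeta_j\le-1/2$. Some partial sum starting at $n$ must therefore have absolute value at least $1/4$. By the Gaussian maximal inequality, this has probability at most $2e^{-m\Lambda/128}$.

Combining the two estimates, for large $\Lambda$,
$$
\omega_N(B(0,1/2))\le(4e/\Lambda)^{m/2}+2e^{-m\Lambda/128}\le\Lambda^{-m/4}.
$$
Hence $\mathcal I(\omega_N,0)\ge\frac14\sqrt{m\log\Lambda}$. Since $w\le\sqrt m$ and $\log\Lambda=(\log k)/(2N+4)$, the theorem follows. ∎
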